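\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}
\title{Learning bounded subsets of $L_p$ by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mendelson's sample complexity estimate for a class and a target that are bounded in $L_p$, $p>4$. The procedure is a single minimization of a truncated squared loss over pairs of class members. The proof works for every $p>2$, needs no condition on the multiplier process, and involves only the local complexity of the given class, whether or not that class is convex.
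\end{abstract}

\section{Introduction}
Let $F$ be a class of real-valued functions on a probability space $(\Omega,\mu)$, let $X$ have law $\mu$, and let $Y$ be a real random variable. The quality of a function $u$ as a predictor of $Y$ is measured by its risk,
$$
R(u)=\E(u(X)-Y)^2.
$$
We assume that $R$ attains its minimum on $F$ and fix any minimizer $f^*$. The excess risk of $u$, which need not belong to $F$, is
$$
\E{\cal L}_u=R(u)-R(f^*).
$$
The learner knows $F$ and observes independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, but does not know their distribution. The task is to find a function whose excess risk is at most $\eps$, and to succeed with probability at least $1-\delta$.

\begin{Definition}
A learning procedure assigns a function $\hat f\in L_2(\mu)$ to each sample $(X_i,Y_i)_{i=1}^N$. It is called \emph{proper} when all its values lie in $F$, and \emph{unrestricted} when that is not required.
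\end{Definition}

Thus $\E{\cal L}_{\hat f}=R(\hat f)-R(f^*)$ is a random variable that depends on the sample. For a convex class, and when $F$ and $Y$ are bounded in $L_\infty$, it is classical that empirical risk minimization performs well \cite{BBM,Kolt}. The proof combines Talagrand's concentration inequality with the contraction inequality for Bernoulli processes.

Mendelson \cite{Men} obtained a sample complexity estimate of the same kind without convexity, and with $L_p$ in place of $L_\infty$. Its statement requires some notation. Write $D$ for the unit ball of $L_2(\mu)$. If $U$ is a class with risk minimizer $u^*$ (for $U=F$ we take $u^*=f^*$), put
$$
\bar U=\frac{U+U}{2}, \qquad U_{u^*,r}=\{\lambda(u-u^*): u\in U,\ 0\le\lambda\le1\}\cap rD.
$$
Let $(\eps_i)$ be independent uniform signs, independent of the sample, let $\xi_i=u^*(X_i)-Y_i$, and define
\begin{align*}
N_{\Q}(U,r,\kappa)&=\min\Bigl\{N:\ \E\sup_{v\in U_{u^*,r}}\Bigl|\frac1N\sum_{i=1}^N\eps_i v(X_i)\Bigr|\le\kappa r\Bigr\},\\
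N_{\M}(U,r,\kappa)&=\min\Bigl\{N:\ \E\sup_{v\in U_{u^*,r}}\Bigl|\frac1N\sum_{i=1}^N\eps_i\xi_i v(X_i)\Bigr|\le\kappa r^2\Bigr\}.
\end{align*}
We make the customary measurability conventions: suprema are determined by countable subfamilies, and selections are measurable.

Throughout, $\eps>0$, $0<\delta<1$, $M>0$ and $2<p<\infty$. We assume that
\begin{equation}\label{eq:assumption}
\sup_{f\in F}\|f\|_{L_p}\le M \quad\text{and}\quad \|Y\|_{L_p}\le M,
\end{equation}
and abbreviate
$$
r=\sqrt\eps, \qquad \Gamma=\Bigl(\frac Mr\Bigr)^{\frac p{p-2}}, \qquad\text{so that}\qquad \Gamma^2=\Bigl(\frac{M^2}{\eps}\Bigr)^{\frac p{p-2}}.
$$

\begin{framed}
\begin{Theorem}[{\cite[Theorem 1.8]{Men}}]\label{thm:Men}
There are absolute constants $c_0,\dots,c_3$ with the following property. Assume \eqref{eq:assumption} for some $p>4$, and set
$$
N(U)=\max\bigl\{N_{\Q}(U,r,c_1/\Gamma),\ N_{\M}(U,r,c_2)\bigr\}.
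$$
Some procedure $\hat f$, given $\eps,\delta,M,p$ and a sample of size $N\ge N_0$, achieves $\E{\cal L}_{\hat f}\le c_3\eps$ with probability at least $1-\delta$. Here:
\begin{itemize}
\item for a convex class, $\hat f$ is proper and $N_0=c_0\bigl(2N(F)+\Gamma^2\log(2/\delta)\bigr)$;
\item for an arbitrary class, $\hat f$ is unrestricted and
$$
N_0=c_0\Bigl(\sup_{U:\ f^*\in U\subset\bar F}N(U)+\Gamma^2\log(2/\delta)\Bigr).
$$
\end{itemize}
\end{Theorem}
\end{framed}

The purpose of this note is to show that the two classical inequalities are enough to prove Theorem \ref{thm:Men}, and in a stronger form.

\subsection{The two difficulties}
The first difficulty is that the squared loss is neither bounded nor Lipschitz, so under \eqref{eq:assumption} neither inequality applies to it. The second is that without convexity a function of small excess risk can be far from $f^*$, which obstructs localization.

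In \cite{Men} both are handled by a two-stage median-of-means tournament. Each stage uses an estimator of $L_2$ distances, whose analysis rests on Esseen's inequality and a Sudakov-type bound. The proof also needs an almost isometric lower bound on block averages from \cite{MenSB} (itself proved with the help of concentration and contraction), an estimate on the multiplier process, and the analysis of the tournament from \cite{MenUn}.

We know of no other proof of Theorem \ref{thm:Men}. Later work on heavy-tailed regression has different hypotheses. For instance, \cite{OR} treats convex classes, while \cite{BM,Men26} assume an $L_4$--$L_2$ norm equivalence and prior information on distances in $F$.

Here each difficulty is removed by one elementary observation.

\vskip0.2cm
\noindent{\bf Truncation.} Capping the residuals at the level $K=2\Gamma r$ changes the risk of \emph{every} function in $\bar F$ by at most $4\eps$, an error that one can afford. The capped loss is bounded and Lipschitz. It is not convex, but that does no harm, because curvature will be used only for the true risk $R$.

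Trading a small bias for robustness is a familiar idea; see, e.g., \cite{AC,Cat,SZF,Xu}. The level $K$ and the tail estimate behind it appear, up to constants, in \cite[Example 1.7 and Lemma 3.3]{Men} and in \cite{MenSB}. There they are applied to class members and their differences, whereas we build them into the loss.

\vskip0.2cm
\noindent{\bf Pairs.} We score a pair of functions by adding the risk of its midpoint to the average risk of its endpoints. Replacing an endpoint by $f^*$ leads to an exact identity, \eqref{eq:identity} below, which supplies the quadratic term that convexity would have provided.

This score is, up to a factor of $2$, the $Q$-aggregation functional of Rigollet \cite{Rig} and of Dai, Rigollet and Zhang \cite{DRZ}, evaluated at two equal weights. It was shown in \cite{DRZ} that two functions suffice in fixed design regression. Lecu\'e and Rigollet \cite{LR} studied the minimizer over all weights for a bounded, finite class in random design. Predicting with a combination of two class members goes back to Audibert's star algorithm \cite{Aud} (see also \cite{LRS}), and midpoints of preselected functions are used in \cite{MenUn,Men,KRV}. No result from these papers is needed below.

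\subsection{The main result}

\begin{Theorem}\label{thm:main}
Let $c_0=2^{21}$ and $c_1=2^{-12}$, and assume \eqref{eq:assumption} for some $p>2$. There is a procedure $\hat f$ with values in $\bar F$, depending only on $F,\eps,M,p$ and the sample, such that if
\begin{equation}\label{eq:N}
N\ge\max\Bigl\{N_{\Q}(F,r,c_1/\Gamma),\ c_0\Gamma^2\log(2/\delta)\Bigr\},
\end{equation}
then $\E{\cal L}_{\hat f}\le18\eps$ with probability at least $1-\delta$.
\end{Theorem}

Both parts of Theorem \ref{thm:Men} follow, with these $c_0$ and $c_1$, with $c_3=18$ and with any $c_2>0$. Indeed, $f^*\in F\subset\bar F$, so $U=F$ takes part in the supremum, and in either case $N\ge N_0$ implies \eqref{eq:N}. If $F$ is convex then $\bar F=F$, and the procedure is proper.

Theorem \ref{thm:main} is stronger in three respects. It does not involve $N_{\M}$, it does not involve any class other than $F$, and it covers the range $2<p\le4$, which was left open in \cite{Men}. We have not tried to optimize the constants.

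\section{The procedure}\label{sec:procedure}
Define the truncated loss and its empirical risk by
$$
K=2\Gamma r, \qquad \ell(t)=\min\{t^2,K^2\}, \qquad R_N(u)=\frac1N\sum_{i=1}^N\ell(u(X_i)-Y_i).
$$

\begin{framed}
\begin{description}
\item{$(1)$} For $f,g\in F$ let
$$
Q_N(f,g)=R_N\Bigl(\frac{f+g}2\Bigr)+\frac{R_N(f)+R_N(g)}2,
$$
and choose $f_1,f_2\in F$ with $Q_N(f_1,f_2)\le\inf_{f,g\in F}Q_N(f,g)+r^2$.
\item{$(2)$} Return $\hat f=(f_1+f_2)/2$.
\end{description}
\end{framed}

The tolerance $r^2$ is there only because the infimum need not be attained.

The analysis uses a single property of the sample. For integers $j\ge1$ put
$$
F_j=\{f\in F:\|f-f^*\|_{L_2}\le jr\} \quad\text{and}\quad \bar F_j=\frac{F_j+F_j}2,
$$
and note that $f^*\in F_j\subset\bar F_j$.

\begin{Definition}
The sample satisfies $(\clubsuit)$ if for every $j\ge1$ and every $u\in\bar F_j$,
$$
\bigl|R_N(u)-R_N(f^*)-\E{\cal L}_u\bigr|\le\Delta_j, \qquad\text{where}\quad \Delta_j=\Bigl(4+\frac{j^2}{64}\Bigr)r^2.
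$$
\end{Definition}

\begin{Theorem}\label{thm:deterministic}
If the sample satisfies $(\clubsuit)$ then $\E{\cal L}_{\hat f}\le18r^2$.
\end{Theorem}

\begin{proof}
Define $Q$ in the same way as $Q_N$, with the true risk $R$ in place of $R_N$. By the parallelogram law,
$$
R\Bigl(\frac{f+g}2\Bigr)=\frac{R(f)+R(g)}2-\frac14\|f-g\|_{L_2}^2,
$$
and hence $Q(f,g)=R(f)+R(g)-\frac14\|f-g\|_{L_2}^2$. Substituting these two formulas gives
\begin{equation}\label{eq:identity}
Q(f_1,f_2)-\frac{Q(f_1,f^*)+Q(f_2,f^*)}2
=\E{\cal L}_{\hat f}+\frac{\|f_1-f^*\|_{L_2}^2+\|f_2-f^*\|_{L_2}^2}8.
\end{equation}

Let $d=\max\{\|f_1-f^*\|_{L_2},\|f_2-f^*\|_{L_2}\}$ and $j=\lfloor d/r\rfloor+1$. Then $f_1,f_2,f^*\in F_j$ and $jr\le d+r$. If $f,g\in F_j$, then $(\clubsuit)$ applies to $f$, $g$ and $(f+g)/2$. It shows that $Q_N(f,g)-Q(f,g)$ is within $2\Delta_j$ of $2(R_N(f^*)-R(f^*))$, a number that does not depend on the pair. Therefore, for all $f,g\in F_j$,
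$$
Q(f_1,f_2)-Q(f,g)\le Q_N(f_1,f_2)-Q_N(f,g)+4\Delta_j\le r^2+4\Delta_j.
$$
Apply this to the pairs $(f_1,f^*)$ and $(f_2,f^*)$ and average. By \eqref{eq:identity},
$$
\E{\cal L}_{\hat f}+\frac{d^2}8\le r^2+4\Delta_j\le17r^2+\frac{(d+r)^2}{16}\le17r^2+\frac{r^2}8+\frac{d^2}8,
$$
and the terms $d^2/8$ cancel.
\end{proof}

It remains to show that $(\clubsuit)$ holds with probability at least $1-\delta$. The two terms in $\Delta_j$ account for the bias caused by truncation and for random fluctuations, and we treat them in that order.

\section{Towards $(\clubsuit)$: Truncating a random variable}

\begin{Lemma}\label{lemma:truncation}
The function $\ell$ takes values in $[0,K^2]$ and is $2K$-Lipschitz. If $\|W\|_{L_p}\le2M$ then
$$
0\le\E W^2-\E\ell(W)\le4r^2.
$$
\end{Lemma}

\begin{proof}
The first claim holds because $\ell$ is the square of $\min\{|t|,K\}$, a $1$-Lipschitz function with values in $[0,K]$. For the second, $t^2-\ell(t)$ vanishes when $|t|\le K$ and lies in $[0,t^2]$ otherwise. Thus
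$$
0\le t^2-\ell(t)\le\frac{|t|^p}{K^{p-2}}.
$$
Take expectations and use that $K^{p-2}=2^{p-2}(M/r)^p\,r^{p-2}=(2M)^p/(4r^2)$.
\end{proof}

This is the only place where \eqref{eq:assumption} is needed.

\section{$(\clubsuit)$ --- A uniform estimate, and the proof of Theorem \ref{thm:main}}
Let us state the two classical inequalities. The first is Talagrand's concentration inequality \cite{Tal}, with Bousquet's constants \cite{Bou} and after symmetrization. The form given here follows from \cite[Theorem 2.1]{BBM}, applied to $H\cup(-H)$ with $\alpha=1$.

\begin{Theorem}\label{thm:concentration}
Let $Z_1,\dots,Z_N$ be independent copies of $Z$, and let $H$ be a class of functions such that $|h|\le b$ and $\E h^2(Z)\le\sigma^2$ for all $h\in H$. For every $x>0$, with probability at least $1-e^{-x}$,
$$
\sup_{h\in H}\Bigl|\frac1N\sum_{i=1}^Nh(Z_i)-\E h(Z)\Bigr|
\le4\,\E\sup_{h\in H}\Bigl|\frac1N\sum_{i=1}^N\eps_ih(Z_i)\Bigr|+\sigma\sqrt{\frac{2x}N}+\frac{3bx}N.
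$$
\end{Theorem}

The second is the contraction inequality \cite[Theorem 4.12]{LT}.

\begin{Theorem}\label{thm:contraction}
Let $T\subset\R^N$, and let $\varphi_1,\dots,\varphi_N:\R\to\R$ be $L$-Lipschitz functions that vanish at $0$. Then
$$
\E\sup_{t\in T}\Bigl|\sum_{i=1}^N\eps_i\varphi_i(t_i)\Bigr|\le2L\,\E\sup_{t\in T}\Bigl|\sum_{i=1}^N\eps_it_i\Bigr|.
$$
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A mean of $n+1$ terms is the average of the $n+1$ means obtained by leaving out one term. By the triangle inequality, the expectation in the definition of $N_{\Q}$ is therefore nonincreasing in the sample size, and \eqref{eq:N} gives
$$
\E\sup_{v\in F_{f^*,r}}\Bigl|\frac1N\sum_{i=1}^N\eps_iv(X_i)\Bigr|\le\frac{c_1r}\Gamma.
$$
Fix $j\ge1$. If $f\in F_j$ then $(f-f^*)/j\in F_{f^*,r}$. So for $u\in\bar F_j$, the function $(u-f^*)/j$ is the average of two elements of $F_{f^*,r}$. It follows that $\|u-f^*\|_{L_2}\le jr$ and that
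\begin{equation}\label{eq:rad}
\E\sup_{u\in\bar F_j}\Bigl|\frac1N\sum_{i=1}^N\eps_i(u-f^*)(X_i)\Bigr|\le\frac{c_1jr}\Gamma.
\end{equation}

For $u\in\bar F_j$ consider the truncated excess loss
$$
h_u(X,Y)=\ell(u(X)-Y)-\ell(f^*(X)-Y),
$$
whose empirical mean is $R_N(u)-R_N(f^*)$. Both $u(X)-Y$ and $f^*(X)-Y$ have $L_p$ norm at most $2M$, so by Lemma \ref{lemma:truncation}, $\E{\cal L}_u-\E h_u$ is the difference of two numbers in $[0,4r^2]$. Thus
\begin{equation}\label{eq:bias}
|\E h_u-\E{\cal L}_u|\le4r^2.
\end{equation}
The same lemma gives $|h_u|\le K^2$ and $\|h_u\|_{L_2}\le2K\|u-f^*\|_{L_2}\le2Kjr$.

Next, let $\xi_i=f^*(X_i)-Y_i$ and $\varphi_i(t)=\ell(\xi_i+t)-\ell(\xi_i)$. These functions are $2K$-Lipschitz and vanish at $0$, and $h_u(X_i,Y_i)=\varphi_i((u-f^*)(X_i))$. Theorem \ref{thm:contraction}, applied conditionally on the sample, and \eqref{eq:rad} yield
$$
\E\sup_{u\in\bar F_j}\Bigl|\frac1N\sum_{i=1}^N\eps_ih_u(X_i,Y_i)\Bigr|\le4K\cdot\frac{c_1jr}\Gamma=8c_1jr^2.
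$$
Now use Theorem \ref{thm:concentration} with $b=K^2$, $\sigma=2Kjr$ and $x=j\log(2/\delta)$. By \eqref{eq:N}, $K^2x/N\le4jr^2/c_0$. Hence, with probability at least $1-(\delta/2)^j$,
\begin{align}
\sup_{u\in\bar F_j}\bigl|R_N(u)-R_N(f^*)-\E h_u\bigr|
&\le\Bigl(32c_1j+\sqrt{\frac{32}{c_0}}\,j^{3/2}+\frac{12}{c_0}\,j\Bigr)r^2\nonumber\\
&\le\bigl(2^{-7}+2^{-8}+2^{-8}\bigr)j^2r^2=\frac{j^2r^2}{64}.\label{eq:fluctuation}
\end{align}
Since $\sum_{j\ge1}(\delta/2)^j\le\delta$, with probability at least $1-\delta$ this holds for all $j$ simultaneously. On that event, adding \eqref{eq:bias} and \eqref{eq:fluctuation} gives $(\clubsuit)$, and Theorem \ref{thm:deterministic} shows that $\E{\cal L}_{\hat f}\le18r^2=18\eps$.
\end{proof}

\begin{Remark}
The confidence term in \eqref{eq:N} has the right order for every $p>2$, as the two-valued function of \cite[Example 1.7]{Men} shows. Suppose that $\Gamma^2\ge2$ and $\delta\le1/2$. Let $\Omega=\{0,1\}$, $\mu(\{1\})=\Gamma^{-2}$ and $w(x)=\Gamma rx$, so that $\|w\|_{L_2}=r$ and $\|w\|_{L_p}=M$. Consider $F=\{tw:|t|\le1\}$ and the two targets $Y=\pm w(X)$.

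For either target, the sample consists only of zeros with probability $(1-\Gamma^{-2})^N\ge\exp(-2N/\Gamma^2)$. Whatever a procedure returns on that sample is at distance at least $r$ from $w$ or from $-w$, and so has excess risk at least $\eps$ for one of the targets. An excess risk below $\eps$ with confidence $1-\delta$ for both targets therefore requires
$$
N\ge\frac12\Gamma^2\log(1/\delta).
$$
Rescaling $\eps$ by an absolute constant changes $\Gamma^2$ by a factor that depends only on $p$. Up to such a factor, the second term in \eqref{eq:N} cannot be improved. We do not claim that the first term is necessary in every individual problem.
\end{Remark}

\end{document}
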